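\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\CHI}{C_{\mathrm{HI}}}
\newcommand{\CW}{C_{\mathrm{W}}}

\begin{document}
\title{On the Value of Listening in the Relay-Eavesdropper Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much secrecy capacity a relay adds by listening to the source, compared with a deaf helper. The noise at the relay is assumed independent of the noises at the destination and the eavesdropper. Without secrecy, the gain is at most the capacity of the source-relay link, and the noisy network coding secrecy rate of Xu, Ding, Dai and Leung obeys the same limit. The secrecy capacity does not. For every discrete memoryless link, we prove that the supremum of the gain, over all discrete memoryless channels to the destination and the eavesdropper, equals Wyner's common information between the two ends of the link, maximized over the link inputs. There are channels whose link capacity and deaf secrecy capacity are both arbitrarily small, while their secrecy capacity is arbitrarily large. For the scalar Gaussian channel with source-relay signal-to-noise ratio $s$, the supremum of the gain over the remaining parameters lies between $\arsinh(\sqrt s/2)$ and $\arsinh\sqrt s$ nats. It therefore exceeds the link capacity for every $s>0$, and has order $\sqrt s$ as $s\to0$. The Gaussian lower bound uses very large transmit powers.
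\end{abstract}

\section{Introduction}
A relay can protect a confidential transmission in two ways. It can interfere with the eavesdropper, for which it needs no receiver, and it can act on what it overhears from the source. This paper is about the value of the second ability.

The secrecy capacity of the wiretap channel was found by Wyner \cite{wyner} in the degraded case and by Csisz\'ar and K\"orner \cite{ck} in general. Lai and El Gamal \cite{lai} introduced the relay-eavesdropper channel and observed that even a deaf relay can be useful. Their noise forwarding and the cooperative jamming of \cite{tekin} were unified by Tang \emph{et al.} \cite{tang} for the wiretap channel with a helping interferer (WT-HI). Later work on the Gaussian WT-HI found its secure degrees of freedom for almost all gains \cite{xie} and its generalized degrees of freedom in the symmetric case \cite{chen}, and studied the effect of randomness shared by the transmitters \cite{li}. For a listening relay, the secrecy capacity is known for some orthogonal channels \cite{aggarwal}.

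Xu, Ding, Dai and Leung \cite{xu} set out to show that listening improves on interference alone. They combined noisy network coding (NNC) \cite{lim} with the scheme of \cite{tang}, so that one relay codeword both describes the relay's observation and confuses the eavesdropper. Their comparison is between two achievable rates. It leads to a question about the capacities themselves: \emph{given the source-relay link, by how much can listening raise the secrecy capacity?}

When the relay's noise is independent of the other noises, the obvious guess is the capacity of the link. Without an eavesdropper, this limit follows from the cut-set bound \cite{cover}. We show below that it also holds for the rate of \cite{xu}, and for every scheme when the link is noiseless. Network equivalence \cite{kem} says that, without secrecy, an independent noisy link can be exchanged for a bit pipe of the same capacity. Dikaliotis \emph{et al.} \cite{dik} state the same for an untapped link in a network of independent point-to-point wiretap channels, a model that excludes superposed signals.

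In this paper, we show that the guess is wrong and find the correct quantity. For every discrete memoryless link, the supremum of the gain over the rest of the channel is Wyner's common information \cite{wynerci} across the link, maximized over its inputs (Theorem \ref{th:main}). The upper bound holds for all codes, and requires no formula for either secrecy capacity. We then give a fixed channel with a binary symmetric link for which both capacities can be computed, and their difference grows like the square root of the link capacity (Theorem \ref{th:bsc}). In another family, a nearly useless link and a nearly useless deaf helper combine to give an arbitrarily large secrecy capacity (Theorem \ref{th:eps}). Finally, in the scalar Gaussian model of \cite{xu}, we determine the largest gain at a given link signal-to-noise ratio (SNR) to within a factor of two, the other gains and the powers being free (Theorem \ref{th:gauss}).

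The closest earlier ideas come from channel synthesis. Cuff \cite{cuff} and Bennett \emph{et al.} \cite{bennett} showed that imitating a channel costs the mutual information when common randomness is free, and Wyner's common information when there is none. Cuff also showed that the latter is the rate needed to correlate the actions of a team against an opponent \cite[Sec.~III-B]{cuff}. Our contribution is to show that this cost bounds, and can be entirely converted into, the rate of a confidential message. Noorzad, Effros and Langberg \cite{noorzad} found a square-root cooperation gain in multiple access channels without secrecy. There the links are noiseless and the gain is due to a facilitator that hears both encoders. Here the effect is absent for noiseless links.

Section II gives the model. Section III presents the results for discrete memoryless channels, Section IV treats the Gaussian channel, and Section V concludes. The proofs are in the appendices. Logarithms are natural and rates are in nats. We write $X^n=(X_1,\dots,X_n)$ and $[1:n]=\{1,\dots,n\}$. Differential entropy is denoted by $h$ and the binary entropy function by $h_b$.

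\section{The relay-eavesdropper channel}
The source sends $X_1$, the relay sends $X_2$ and receives $Y_r$, the destination receives $Y_1$, and the eavesdropper receives $Y_2$. Except in the Gaussian model, all alphabets are finite. The channel is memoryless, with law
\begin{equation}\label{model}
p(y_r,y_1,y_2|x_1,x_2)=V(y_1,y_2|x_1,x_2)\,N(y_r|u_1,u_2),\qquad u_j=g_j(x_j).
\end{equation}
We call $N$ the \emph{link}. The kernel $V$, with its alphabets and the maps $g_1,g_2$, is the \emph{main channel}. The maps select the parts of the inputs that drive the link, so that one link can be attached to different main channels. With identity maps, \eqref{model} covers every channel in which $Y_r$ and $(Y_1,Y_2)$ are conditionally independent given the inputs. The argument $u_2$ allows for self-interference or half-duplex operation, and is omitted when $N$ does not depend on it.

The message $W$ is uniform on a set of size at least $e^{nR}$. The source draws $X_1^n$ from a distribution that depends on $W$. The relay draws $X_{2,i}$ from a distribution that depends on $(X_2^{i-1},Y_r^{i-1})$. The two nodes randomize privately and independently. A rate $R$ is achievable if there is a sequence of codes whose error probability at the destination and leakage rate $\frac1nI(W;Y_2^n)$ both tend to zero. The supremum of the achievable rates is the secrecy capacity $C_s$. If the relay must ignore $Y_r$, the channel is a WT-HI, and its secrecy capacity is denoted by $\CHI$. We call $C_s-\CHI$ the \emph{listening gain}.

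Two standard facts are used throughout. First, by Fano's inequality, a sequence of codes achieving $R$ satisfies
\begin{equation}\label{fano}
R\le\liminf_{n\to\infty}\Lambda_n/n,\qquad \Lambda_n:=I(W;Y_1^n)-I(W;Y_2^n)\le I(W;Y_1^n|Y_2^n).
\end{equation}
The second is the wiretap coding theorem \cite{ck}: on a memoryless wiretap channel with input $X$, the rate $I(U;Y_1)-I(U;Y_2)$ is achievable whenever $U-X-(Y_1,Y_2)$ is a Markov chain. This remains true for continuous alphabets when $X$ meets an average power constraint \cite{bloch}.

\section{The listening gain}
\subsection{The largest gain of a link}
We begin with some definitions. Wyner's common information is
\[
\CW(A;B)=\min_{T:\,A-T-B}I(T;A,B).
\]
For finite alphabets the minimum is attained by a finite $T$, and $I(A;B)\le\CW(A;B)\le H(A)$ \cite{wynerci}. For a link $N$, let
\begin{equation}
C_N=\max_{p(u_1)p(u_2)}I(U_1;Y_r|U_2),\qquad
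\Gamma_N=\sup_{p(u_1)p(u_2)}\CW(U_1;U_2,Y_r).
\end{equation}
The first quantity is the capacity of the link, and $C_N\le\Gamma_N$. Our main result is the following.

\begin{theorem}\label{th:main}
Every channel of the form \eqref{model} satisfies $C_s\le\CHI+\Gamma_N$. Moreover, for every link $N$,
\[
\sup\,(C_s-\CHI)=\Gamma_N,
\]
where the supremum is over all main channels with finite alphabets.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

For the upper bound, we attach to any code a random variable $T$, given which the source and the relay act independently. Conditioned on $T$, the relay is a deaf helper, and the conditioning costs at most $\Gamma_N$ per channel use. For the lower bound, we build a main channel that rewards the two transmitters both for their joint entropy and for a prescribed kind of correlation. With a deaf helper, correlation has to come from a schedule fixed in advance, and this reduces the entropy. A listening relay obtains entropy and correlation together by repeating its noisy observation without coding.

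\begin{remark}
Without the eavesdropper, a deaf relay achieves $\max_{x_2}\max_{p(x_1)}I(X_1;Y_1|X_2=x_2)$. Under \eqref{model} we have $I(X_1;Y_1,Y_r|X_2)\le I(X_1;Y_1|X_2)+C_N$, so the cut-set bound limits the listening gain to $C_N$. Any excess over $C_N$ is therefore due to the secrecy constraint.
\end{remark}

\begin{remark}
The conditional independence in \eqref{model} cannot be dropped. Let the inputs be bits, let $Y_r$ be a fair bit independent of them, let $Y_1=(X_1\oplus Y_r,X_2)$, and let $Y_2$ be constant. Then $\Gamma_N=\CHI=0$, whereas forwarding $Y_r$ achieves $\ln2$.
\end{remark}

\subsection{Comparison with noisy network coding}
For a distribution $p(x_1)p(x_2)p(\hat y_r|y_r,x_2)$ and $j=1,2$, put
\begin{align*}
R_1^{(j)}(R_2)=\max\Big\{I(X_1;Y_j),\ \min\big[&I(X_1;\hat Y_r,Y_j|X_2),\\
&I(X_1,X_2;Y_j)+I(\hat Y_r;X_1,Y_j|X_2)-R_2\big]\Big\}.
\end{align*}
The secrecy rate $R_{\mathrm{NNC}}$ of \cite[Theorem 1]{xu} is the positive part of the maximum of $R_1^{(1)}(R_2)-R_1^{(2)}(R_2)$ over these distributions and over $R_2\ge I(\hat Y_r;Y_r|X_2)$. A constant $\hat Y_r$ gives the rate that \cite{tang} achieves with a deaf helper.

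\begin{proposition}\label{pr:nnc}
Every channel of the form \eqref{model} satisfies $R_{\mathrm{NNC}}\le\CHI+C_N$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:nnc}.
\end{IEEEproof}

Thus every link with $\Gamma_N>C_N$ has a main channel on which $R_{\mathrm{NNC}}$ misses the secrecy capacity by nearly $\Gamma_N-C_N$ or more. NNC maps the compression index to an independently drawn codeword, which discards the correlation between the two transmitted signals.

\subsection{Special cases}
\subsubsection{Noiseless and erasure links}
A noiseless link with $K$ symbols has $\Gamma_N=C_N=\ln K$. More generally, a private bit pipe of rate $r$ has listening gain at most $r$, as is seen by taking $T$ to be its content in Lemma \ref{le:cond} of Appendix \ref{app:main}. By Theorem \ref{th:main}, no pipe of rate below $\Gamma_N$ can replace $N$ in all main channels. For example, a binary erasure link with erasure probability $1/2$ has capacity half a bit, but $\Gamma_N$ is one bit \cite[Sec.~II-F]{cuff}. Its largest listening gain equals that of a noiseless binary link.

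\subsubsection{A binary symmetric link}
Let $X_1=(U_1,A,M,M')$ and $X_2=B$, where $U_1,A,M,B$ are bits and $M'\in[1:7]$. Let
\begin{equation}\label{bscmain}
Y_1=(A,M,\tilde M),\qquad Y_2=M\oplus B,
\end{equation}
where $\tilde M=M'$ if $A=B$, and $\tilde M$ is an erasure otherwise. The relay receives $U_1$ through a binary symmetric channel with crossover probability $(1-\rho)/2$.

\begin{theorem}\label{th:bsc}
For this channel, $\CHI=\ln4+\frac12\ln7$, and for $0\le\rho\le3/4$,
\[
C_s=\CHI+\frac\rho2\ln7-C_N,\qquad C_N=\ln2-h_b\Big(\frac{1-\rho}2\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:bsc}.
\end{IEEEproof}

The main channel does not depend on $\rho$, and $C_N\sim\rho^2/2$ as $\rho\to0$. The secrecy capacity, viewed as a function of the link capacity, therefore has infinite slope at zero.

\subsubsection{A nearly useless link and a nearly useless helper}
In the last example the gain is small compared with $\CHI$. It can also account for almost all of the secrecy capacity.

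\begin{theorem}\label{th:eps}
For every $\epsilon>0$ there is a finite-alphabet channel of the form \eqref{model} with
\[
C_N\le\epsilon,\qquad \CHI\le\epsilon,\qquad C_s\ge1/\epsilon .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:eps}.
\end{IEEEproof}

On this channel $R_{\mathrm{NNC}}\le2\epsilon$. Replacing the link by a private bit pipe of the same capacity lowers the secrecy capacity from at least $1/\epsilon$ to at most $2\epsilon$. Large gaps between mutual and common information are known \cite{harsha}. The additional point here is that $\CHI$ is small at the same time.

\section{Gaussian relay-eavesdropper channel}
The main channels above were designed for the purpose. We now show that the effect also occurs in the Gaussian model of \cite{xu},
\begin{equation}\label{gauss}
Y_1=X_1+\sqrt b\,X_2+Z_1,\qquad Y_2=\sqrt a\,X_1+X_2+Z_2,\qquad Y_r=\sqrt c\,X_1+Z_r .
\end{equation}
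The noises are independent standard Gaussians, the relay is strictly causal as before, and $\frac1n\sum_iE[X_{j,i}^2]\le P_j$ for $j=1,2$. The link has SNR $s=cP_1$ and capacity $\frac12\ln(1+s)$.

\subsection{Bounds on the listening gain}
Let $\Delta(s)$ be the supremum of $C_s-\CHI$ over all finite positive $a,b,c,P_1,P_2$ with $cP_1=s$. Recall that $\arsinh x=\ln(x+\sqrt{1+x^2})$.

\begin{theorem}\label{th:gauss}
For every $s>0$,
\[
\frac12\ln(1+s)<\arsinh\frac{\sqrt s}2\le\Delta(s)\le\arsinh\sqrt s .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:gauss}.
\end{IEEEproof}

\begin{remark}
The upper bound is Wyner's common information of $(X_1,Y_r)$ for Gaussian $X_1$ \cite{xuliuchen}. It is at most twice the lower bound, and it exceeds the link capacity by less than one bit. In particular, Theorem \ref{th:eps} has no counterpart for \eqref{gauss}.
\end{remark}

\begin{remark}
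The square root has a simple explanation. A relay that is going to jam can use its own receiver noise as the jamming signal. That signal contains a copy of $X_1$ of relative amplitude $\sqrt s$, which can be made to arrive at the eavesdropper with a negative sign. Cancellation of this kind is familiar for relays without delay \cite{ehm,ho}. We obtain it from a strictly causal relay by an unstable linear recursion, at the price of a very large $P_2$. We then compare the resulting rate with an upper bound on $\CHI$ that holds for all codes and all $P_2$. We do not claim a square-root law for fixed $a,b,P_1,P_2$.
\end{remark}

\subsection{Numerical results}
Table \ref{tab} evaluates Theorem \ref{th:gauss}. At a link SNR of $-40$ dB, the listening gain can be about one hundred times the link capacity. The value $s=4$ is the full-power link SNR in the examples of \cite{xu}. For the binary channel of Theorem \ref{th:bsc} with $\rho=0.01$, the link capacity is $5.0\times10^{-5}$ nats and the exact gain is $9.7\times10^{-3}$ nats.

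\begin{table}[ht]
\centering
\caption{Link capacity and bounds on the largest Gaussian listening gain, in nats}\label{tab}
\begin{tabular}{c|ccccc}
$s$ & $10^{-4}$ & $10^{-2}$ & $1$ & $4$ & $100$\\\hline
link capacity & 0.00005 & 0.0050 & 0.347 & 0.805 & 2.308\\
lower bound on $\Delta(s)$ & 0.00500 & 0.0500 & 0.481 & 0.881 & 2.312\\
upper bound on $\Delta(s)$ & 0.01000 & 0.0998 & 0.881 & 1.444 & 2.998
\end{tabular}
\end{table}

\section{Conclusion}
We have compared the secrecy capacities obtained with a listening relay and with a deaf one, when the relay's noise is independent of the other noises. For a discrete memoryless link, the supremum of the difference is the maximal Wyner common information of the link. It can be far larger than the link capacity, because the link supplies randomness that is both hidden from the eavesdropper and correlated with the source signal. Two questions remain open. One is the exact value of $\Delta(s)$, which we have found only to within a factor of two. The other is whether $\CHI$ can be exactly zero in Theorem \ref{th:eps}.

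\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:main}
Under \eqref{model}, and likewise under \eqref{gauss}, the variables of a code can be generated in two stages. We first generate $(W,X_1^n,X_2^n,Y_r^n)$, and then pass $(X_1^n,X_2^n)$ through $V^n$. Every auxiliary variable $T$ below is generated in the first stage, so that
\begin{equation}\label{markov}
(T,W)-(X_1^n,X_2^n)-(Y_1^n,Y_2^n).
\end{equation}
No node observes $T$ unless this is stated.

\subsection{Upper bound}
\begin{lemma}\label{le:cond}
Suppose that a code and a variable $T$ satisfy \eqref{markov}, that $(W,X_1^n)$ and $X_2^n$ are conditionally independent given $T$, and that $I(T;W,X_1^n,X_2^n)\le nr$. Then $\Lambda_n\le n(\CHI+r)$. The same holds for the Gaussian channel \eqref{gauss}.
\end{lemma}
\begin{IEEEproof}
Fix a value $t$. Let a deaf helper send independent blocks of length $n$, each with the law of $X_2^n$ given $T=t$. This creates a memoryless wiretap channel on blocks. Apply the wiretap coding theorem with $(U,X)$ distributed as $(W,X_1^n)$ given $T=t$. By conditional independence,
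\begin{equation}\label{pert}
I(W;Y_1^n|T=t)-I(W;Y_2^n|T=t)\le n\CHI .
\end{equation}
Averaging over $t$ gives
\begin{equation}\label{avg}
I(W;Y_1^n|T)-I(W;Y_2^n|T)\le n\CHI .
\end{equation}
In the Gaussian case, the right side of \eqref{pert} is evaluated at the conditional powers given $T=t$, whose means are at most $P_1$ and $P_2$. The function $\CHI$ is nondecreasing in the pair of powers, and is concave by time sharing. Jensen's inequality then gives \eqref{avg} again.

For $j=1,2$ we have $I(W;Y_j^n)=I(W;Y_j^n|T)+I(W;T)-I(W;T|Y_j^n)$. Hence
\[
\Lambda_n\le n\CHI+I(W;T|Y_2^n)-I(W;T|Y_1^n)\le n\CHI+I(T;W,Y_2^n).
\]
By \eqref{markov}, the last term is at most $I(T;W,X_1^n,X_2^n)\le nr$.
\end{IEEEproof}

The next construction imitates the rectangle property of transcripts in communication complexity.

\begin{lemma}\label{le:T}
For every code on a channel \eqref{model}, there is a finite $T$ that satisfies the hypotheses of Lemma \ref{le:cond} with $r=\Gamma_N$.
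\end{lemma}
\begin{IEEEproof}
Let $S=(W,X_1^n)$ and $J_i=(X_2^i,Y_r^i)$. We generate $T_i$ from $(T^{i-1},U_{1,i},U_{2,i},Y_{r,i})$ and fresh randomness, in such a way that
\begin{equation}\label{ind}
S-T^i-J_i\qquad\text{and}\qquad I(T^i;S,J_i)\le i\,\Gamma_N .
\end{equation}
Both statements are trivial for $i=0$. Assume them for $i-1$, and condition on a value of $T^{i-1}$.

The symbol $X_{2,i}$ is drawn from $J_{i-1}$ with fresh randomness. Hence $S$ is independent of $S'=(J_{i-1},X_{2,i})$. The link inputs $U_{1,i}$ and $U_{2,i}$ are functions of $S$ and $S'$ respectively, so they are also independent. Draw $T_i$ by a kernel that attains $\CW(U_{1,i};U_{2,i},Y_{r,i})$ under the present conditional law. This common information is at most $\Gamma_N$. Under the same conditioning, $(S,S',Y_{r,i},T_i)$ has the law
\[
p(s|u_1)\,p(s'|u_2)\,p(u_1,u_2,y_r,t_i)
=p(t_i)\,\big[p(s|u_1)p(u_1|t_i)\big]\,\big[p(s'|u_2)p(u_2,y_r|t_i)\big],
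\]
where $u_1$ is determined by $s$ and $u_2$ by $s'$. This factorization proves the Markov chain in \eqref{ind}.

Given $(S,J_{i-1})$, the pair $(X_{2,i},Y_{r,i})$ is independent of $T^{i-1}$. Therefore
\[
I(T^i;S,J_i)=I(T^{i-1};S,J_{i-1})+I(T_i;U_{1,i},U_{2,i},Y_{r,i}|T^{i-1})\le i\,\Gamma_N .
\]
This completes the induction, and we take $T=T^n$.
\end{IEEEproof}

Lemmas \ref{le:cond} and \ref{le:T}, with \eqref{fano}, give $C_s\le\CHI+\Gamma_N$.

\subsection{A family of main channels}
Fix $p(u_1)p(u_2)$. Let $\mathcal A=\mathcal U_1$ and $\mathcal B=\mathcal U_2\times\mathcal Y_r$, and identify $\mathcal B$ with $\mathbb Z_k$, where $k=|\mathcal B|$. Let $p$ be the law of $(U_1,(U_2,Y_r))$ on $\mathcal A\times\mathcal B$.

Given an integer $L\ge2$ and a function $\phi:\mathcal A\times\mathcal B\to[0,\ln L]$, define a main channel with inputs
\[
X_1=(U_1,A,M,M')\in\mathcal U_1\times\mathcal A\times\mathbb Z_k\times[1:L],\qquad X_2=(U_2,B)\in\mathcal U_2\times\mathbb Z_k,
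\]
and outputs
\[
Y_1=(A,M,\tilde M),\qquad Y_2=M+B \pmod k .
\]
Here $\tilde M=M'$ with probability $\phi(A,B)/\ln L$, and $\tilde M$ is an erasure otherwise. For a law $q$ on $\mathcal A\times\mathcal B$, put $F(q)=H(q)+E_q[\phi]$.

\begin{lemma}\label{le:F}
Every code on this channel satisfies
\begin{equation}\label{Fconv}
\Lambda_n\le H(A^n,B^n)+\sum_{i=1}^nE[\phi(A_i,B_i)].
\end{equation}
Moreover, $\CHI$ is the maximum of $F(q)$ over product laws $q$, and $C_s\ge F(p)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{fano}, $\Lambda_n\le H(A^n,B^n)+I(W;Y_1^n|A^n,B^n,Y_2^n)$. The conditioning determines $A^n$ and $M^n$. What remains of $Y_1^n$ is the output of independent erasure channels with capacities $\phi(A_i,B_i)$. This proves \eqref{Fconv}. With a deaf helper, $A_i$ and $B_i$ are independent. Subadditivity of entropy then bounds $\CHI$ by the maximum of $F$ over product laws.

For achievability, suppose that $B$ is produced from $A$ by a memoryless channel $q(b|a)$. Take $A\sim q(a)$, and take $M,M'$ uniform, with all three independent. For $U=(A,M,M')$,
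\[
I(U;Y_1)=H(A)+\ln k+E_q[\phi],\qquad I(U;Y_2)=\ln k-H(B|A).
\]
The wiretap coding theorem gives the rate $F(q)$. A deaf helper realizes any product law $q$ by sending i.i.d. symbols.

A listening relay realizes $q=p$ as follows. The source knows its codeword in advance and sets $U_{1,i}=A_{i+1}$. The relay draws the $U_{2,i}$ i.i.d. from $p(u_2)$ and sends $B_{i+1}=(U_{2,i},Y_{r,i})$. In the first channel use, $A,M,M',B$ are fixed. The remaining uses form the required memoryless wiretap channel.
\end{IEEEproof}

\subsection{Choice of $\phi$}
We use the description of common information by mixtures of product laws, as in \cite{wits}. Let $\mathcal K$ be the convex hull of the compact set $\{(q,H(q)):q\text{ a product law}\}$. Then $\mathcal K$ is compact. For $(A,B)\sim p$, a point $(p,z)$ belongs to $\mathcal K$ exactly when $z=H(A,B|T)$ for some finite $T$ with $A-T-B$. The largest such $z$ is $z_0=H(p)-\CW(A;B)$.

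Let $\eta>0$. The point $(p,z_0+\eta)$ can be strictly separated from $\mathcal K$. Thus there are a function $\psi$ and a number $\nu$ with
\[
E_q[\psi]+\nu z<E_p[\psi]+\nu(z_0+\eta)\qquad\text{for all }(q,z)\in\mathcal K .
\]
Substituting $(p,z_0)$ shows that $\nu>0$. Let $\phi$ be $\psi/\nu$ plus a constant that makes it nonnegative, and choose $L$ with $\ln L\ge\max\phi$. Every product law $q$ then satisfies $F(q)<F(p)-\CW(A;B)+\eta$. By Lemma \ref{le:F},
\[
C_s-\CHI>\CW(U_1;U_2,Y_r)-\eta .
\]
Since $\eta$ and $p(u_1)p(u_2)$ were arbitrary, Theorem \ref{th:main} follows.

\section{Proof of Proposition \ref{pr:nnc}}\label{app:nnc}
Fix a distribution and an admissible $R_2$. For $R\ge0$, let
\[
r_j(R)=\max\big\{I(X_1;Y_j),\ \min[I(X_1;Y_j|X_2),\,I(X_1,X_2;Y_j)-R]\big\}.
\]
The achievability theorem of \cite{tang}, in the form given in \cite[Sec.~III-B]{xu}, says that $r_1(R)-r_2(R)\le\CHI$.

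Put $J=I(\hat Y_r;X_1|X_2)$. Data processing gives $J\le C_N$ and $J\le I(\hat Y_r;Y_r|X_2)\le R_2$. By \eqref{model}, $\hat Y_r-(X_1,X_2)-Y_j$ is a Markov chain, so $I(\hat Y_r;X_1,Y_j|X_2)=J$. It follows that
\[
0\le I(X_1;\hat Y_r,Y_j|X_2)-I(X_1;Y_j|X_2)=I(X_1;\hat Y_r|X_2,Y_j)\le J .
\]
Hence $r_j(R_2-J)\le R_1^{(j)}(R_2)\le r_j(R_2-J)+J$ for $j=1,2$, and
\[
R_1^{(1)}(R_2)-R_1^{(2)}(R_2)\le r_1(R_2-J)-r_2(R_2-J)+J\le\CHI+C_N .
\]

\section{Proof of Theorem \ref{th:bsc}}\label{app:bsc}
Let $\gamma=\frac12\ln7$, so that $\gamma<1$ and $\tanh\gamma=3/4$. The channel \eqref{bscmain} is that of Lemma \ref{le:F} with $L=7$ and $\phi(a,b)=\gamma(1+(-1)^{a+b})$. Define
\[
f(r)=\ln2-h_b\Big(\frac{1-r}2\Big)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}\quad(|r|\le1),\qquad g(r)=2f(\sqrt r)\quad(0\le r\le1).
\]
The series shows that $f$ and $g$ are convex and that $g'\ge1$. Applying the arithmetic-geometric mean inequality to each term gives
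\begin{equation}\label{amgm}
f(m_1)+f(m_2)\ge g(|m_1m_2|)\ge|m_1m_2| .
\end{equation}

\textbf{Deaf capacity and achievability:} Consider a product law with $E[(-1)^A]=m_1$ and $E[(-1)^B]=m_2$. Then $F=\ln4+\gamma+\gamma m_1m_2-f(m_1)-f(m_2)$. By \eqref{amgm}, the maximum is attained at $m_1=m_2=0$, so $\CHI=\ln4+\gamma$. A uniform link input gives $C_s\ge F(p)=\CHI+\gamma\rho-f(\rho)$, and $f(\rho)=C_N$.

\textbf{Converse:} Write the link as a cascade $U_1\to T_0\to Y_r$ of two binary symmetric channels with crossover probability $(1-\sqrt\rho)/2$. For every input law,
\[
H(T_0|U_1,Y_r)=H(T_0|U_1)+H(Y_r|T_0)-H(Y_r|U_1)=\ln2-g(\rho)+f(\rho).
\]
Since $H(T_0)\le\ln2$, we obtain $\Gamma_N\le g(\rho)-f(\rho)$.

For any code, let $r=\frac1n\sum_iE[(-1)^{A_i+B_i}]$ and $D=\ln4-\frac1nH(A^n,B^n)$. By \eqref{Fconv}, $\Lambda_n/n\le\CHI+\gamma r-D$. It suffices to show that $\gamma r-D\le\gamma\rho-f(\rho)$.

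\emph{Case I: $r\le\rho$.} The bound $H(A_i,B_i)\le\ln2+H(A_i\oplus B_i)$ and the convexity of $f$ give $D\ge f(r)$. Since $f'=\tanh^{-1}$, the function $\gamma r-f(r)$ increases on $[-1,3/4]$. The claim follows.

\emph{Case II: $r>\rho$.} Take $T$ from Lemma \ref{le:T}, and let $m_{1,i}=E[(-1)^{A_i}|T]$ and $m_{2,i}=E[(-1)^{B_i}|T]$. Conditional independence gives $r=\frac1n\sum_iE[m_{1,i}m_{2,i}]$. Also,
\[
n\Gamma_N\ge I(T;A^n,B^n)\ge H(A^n,B^n)-\sum_i\big[H(A_i|T)+H(B_i|T)\big].
\]
By \eqref{amgm} and Jensen's inequality,
\[
\Gamma_N+D\ge\frac1n\sum_iE[f(m_{1,i})+f(m_{2,i})]\ge g(r).
\]
Thus $D\ge f(\rho)+g(r)-g(\rho)\ge f(\rho)+r-\rho$. The claim follows because $\gamma<1$.

\section{Proof of Theorem \ref{th:eps}}\label{app:eps}
Let $k$ be a large integer, and set
\[
\ell=\ln k,\qquad\delta=1/\ell,\qquad K=\lceil7\ell^2\rceil,\qquad\lambda=\ell^{-1/3}.
\]
We assume $K\le k$ and $\lambda\le1/2$. All limits are taken as $k\to\infty$.

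\textbf{A set without dense rectangles:} We follow the random construction of two-source extractors in \cite{cg}. There is a set $\mathcal G\subset\mathbb Z_k^2$ with two properties:
\begin{itemize}
\item[(i)] for every $a$, the number $d(a)$ of $b$ with $(a,b)\in\mathcal G$ is at least $\delta k/2$;
\item[(ii)] every product of two sets of size $K$ contains at most $2\delta K^2$ points of $\mathcal G$.
\end{itemize}
To see this, include each pair independently with probability $\delta$. By the Chernoff and union bounds, (i) fails with probability at most $ke^{-\delta k/8}$. Property (ii) fails with probability at most $k^{2K}e^{-\delta K^2/3}\le e^{-K\ell/3}$. Both bounds tend to zero.

Let $w_1,w_2:\mathbb Z_k\to[0,1/K]$ each have sum at most one. Then
\begin{equation}\label{flat}
\sum_{(a,b)\in\mathcal G}w_1(a)w_2(b)\le2\delta .
\end{equation}
Indeed, with one function fixed, the sum is maximized by letting the other equal $1/K$ on a set of size $K$. Apply this to each function in turn, and then use (ii).

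\textbf{The channel:} The link has input and output alphabet $\mathbb Z_k$, and
\[
N(y|u)=\frac{1-\lambda}k+\lambda\,\frac{\mathbf 1\{(u,y)\in\mathcal G\}}{d(u)} .
\]
By concavity of entropy and (i), $H(Y_r|U_1=u)\ge\ell-\lambda\ln(2\ell)$ for every $u$. Hence $C_N\le\lambda\ln(2\ell)\to0$.

The inputs are $X_1=(U_1,A,M)\in\mathbb Z_k^3$ and $X_2=B\in\mathbb Z_k$. The eavesdropper receives $Y_2=(M+A,M+B)$. If $(A,B)\in\mathcal G$, the destination receives $Y_1=M$ with probability $\lambda$. In all other cases it receives an erasure.

\textbf{A listening relay:} Let $U_{1,i}=A_{i+1}$ and $B_{i+1}=Y_{r,i}$, as in Lemma \ref{le:F}. Take $A$ and $M$ independent and uniform, and apply the wiretap coding theorem with $U=M$. The erasure event is independent of $M$, and its complement has probability at least $\lambda^2$. Thus $I(M;Y_1)\ge\lambda^2\ell=\ell^{1/3}$. On the other hand,
\[
I(M;Y_2)=H(Y_2)-H(A,B)\le2\ell-H(A,B)\le\lambda\ln(2\ell).
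\]
Therefore $C_s\to\infty$.

\textbf{A deaf helper:} By \eqref{fano}, every code satisfies $\Lambda_n\le\sum_iH(Y_{1,i}|Y_{2,i})$. Fix $i$ and drop it from the notation. The symbols $A$ and $B$ are independent. Call a value of $A$, or of $B$, \emph{heavy} if its probability exceeds $1/K$. Each variable has fewer than $K$ heavy values.

Let $Q=0$ if $Y_1$ is erased. Otherwise, let $Q=1$ if $A$ is heavy, $Q=2$ if only $B$ is heavy, and $Q=3$ if neither is heavy. Since $P(Q\ne0)\le\lambda$, we have $H(Q)\le h_b(\lambda)+\lambda\ln3$. Given $Y_2$ and $Q=1$, or given $Y_2$ and $Q=2$, there are fewer than $K$ possible values of $M$. By \eqref{flat}, $P(Q=3)\le2\lambda\delta$. It follows that
\[
H(Y_1|Y_2)\le H(Q)+H(Y_1|Y_2,Q)\le h_b(\lambda)+\lambda\ln(3K)+2\lambda\delta\ell .
\]
The right side does not depend on the code and tends to zero. Hence $\CHI\to0$, and a sufficiently large $k$ proves the theorem.

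\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}
\subsection{Upper bound}
Let $v=\sqrt{s(1+s)}-s\in(0,1)$. Write $Z_r^n=Z'+Z''$, where $Z'$ and $Z''$ are independent white Gaussian vectors with variances $v$ and $1-v$. Put $T=\sqrt c\,X_1^n+Z'$. Then $(W,X_1^n)-T-Y_r^n-X_2^n$ is a Markov chain, and
\begin{align*}
I(T;W,X_1^n,X_2^n)&\le I(T;W,X_1^n,Y_r^n)=h(T)-h(Z'|Z_r^n)\\
&\le\frac n2\ln\frac{s+v}{v(1-v)}=n\ln\big(\sqrt s+\sqrt{1+s}\big).
\end{align*}
Lemma \ref{le:cond} and \eqref{fano} give $C_s\le\CHI+\arsinh\sqrt s$.

\subsection{A converse for a deaf helper of any power}
\begin{lemma}\label{le:deaf}
Fix $\alpha>0$, and let $a=b=\epsilon$ and $P_1=\alpha^2/\epsilon^2$. As $\epsilon\to0$, uniformly in $P_2$,
\[
\CHI\le\ln\frac1\epsilon+\ln\frac\alpha{1+\alpha}+o(1).
\]
\end{lemma}
\begin{IEEEproof}
All variables except $W$ are vectors of length $n$. Put $X=\epsilon X_1^n$ and $S=\sqrt\epsilon\,X_2^n$, so that $E\|X\|^2\le n\alpha^2$. Rescale the outputs as
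\[
Y=\epsilon Y_1^n=X+\epsilon(S+Z_1),\qquad Z=\sqrt\epsilon\,Y_2^n=X+S+\sqrt\epsilon\,Z_2 .
\]
As in \cite{chen}, we reveal a noisy copy of the helper's signal. Let $G=S+\tau Z_0$, where $Z_0$ is an independent standard Gaussian vector and $\tau^2=\epsilon^{-1/2}$. The pair $(S,G)$ is independent of $(W,X)$. Set $v_1=\epsilon^2(1+\tau^2)$ and $v_2=\epsilon-v_1$. For small $\epsilon$ we have $0<v_2<1$, and $v_2/\epsilon\to1$.

\emph{Step 1: the cost of revealing $G$.} We have $I(W;Y)\le I(W;Y|G)$ and $I(W;Z)=I(W;Z|G)-I(W;G|Z)$. Moreover,
\[
I(W;G|Z)\le h(G-Z)-h(G|W,Z,S)\le n\eta,\qquad\eta:=\frac12\ln\Big(1+\frac{\alpha^2+\epsilon}{\tau^2}\Big).
\]
Hence $\Lambda_n\le I(W;Y|G)-I(W;Z|G)+n\eta$, where $\eta\to0$.

\emph{Step 2: removing $W$.} We have $Y-\epsilon G=X+\xi$, where $\xi=\epsilon(Z_1-\tau Z_0)$. This vector is white Gaussian with variance $v_1<\epsilon$, and is independent of $(W,X)$. By data processing,
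\[
I(X;Y|W,G)\ge I(X;X+\xi|W)\ge I(X;X+\sqrt\epsilon Z_2|W)\ge I(X;Z|W,G).
\]
Now $I(W;Y|G)=I(X;Y|G)-I(X;Y|W,G)$, and the same holds with $Z$ in place of $Y$. Therefore
\begin{equation}\label{step2}
\Lambda_n\le I(X;Y|G)-I(X;Z|G)+n\eta .
\end{equation}

\emph{Step 3: entropy powers.} Write $\mathcal E(\cdot|\cdot)=\frac1{2\pi e}\exp\big(\frac2nh(\cdot|\cdot)\big)$. The conditional entropy power inequality \cite{egk} states that $\mathcal E(A+B|G)\ge\mathcal E(A|G)+\mathcal E(B|G)$ when $A$ and $B$ are conditionally independent given $G$.

Split $\sqrt\epsilon Z_2=\xi_1+\xi_2$ into independent white Gaussian vectors with variances $v_1$ and $v_2$. Let $x=\mathcal E(X+\xi_1)\le\alpha^2+v_1$, $\sigma=\mathcal E(S+\xi_2|G)$, and $w=1-v_2$. Then
\begin{align*}
\mathcal E(Y|G)&\le\mathcal E(X+\xi)=x,&
\mathcal E(Y|X,G)&=\epsilon^2\mathcal E(S+Z_1|G)\ge\epsilon^2(\sigma+w),\\
\mathcal E(Z|G)&\ge x+\sigma,&
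\mathcal E(Z|X,G)&=\mathcal E(S+\xi_1+\xi_2|G)\le\sigma\epsilon/v_2 .
\end{align*}
The two lower bounds are instances of the entropy power inequality. The last upper bound restates $I(S;S+\xi_1+\xi_2|G)\le I(S;S+\xi_2|G)$. Substituting into \eqref{step2} gives
\[
\frac{\Lambda_n}n\le\ln\frac1\epsilon+\frac12\ln\frac{x\sigma}{(x+\sigma)(\sigma+w)}+\frac12\ln\frac\epsilon{v_2}+\eta .
\]
Since $(x+\sigma)(\sigma+w)\ge\sigma(\sqrt x+\sqrt w)^2$, the second term is at most $\ln\frac{\sqrt x}{\sqrt x+\sqrt w}$. This is increasing in $x$, so we may replace $x$ by $\alpha^2+v_1$. The resulting bound depends only on $\alpha$ and $\epsilon$, and has the stated form.
\end{IEEEproof}

\subsection{Cancellation by a strictly causal relay}
\begin{lemma}\label{le:rec}
Fix positive $a,b,c,P_1$ and $\theta$. Every rate below
\[
R(\theta)=\frac12\ln\Big(1+\frac{(1-\theta\sqrt{bc})^2P_1}{1+b\theta^2}\Big)-\frac12\ln\Big(1+\frac{(\sqrt a-\theta\sqrt c)^2P_1}{1+\theta^2}\Big)
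\]
is achievable on \eqref{gauss} for some finite $P_2$.
\end{lemma}
\begin{IEEEproof}
Divide time into frames of length $m\ge3$, and let $\mu>0$. In each frame the relay sends
\[
X_{2,1}=0,\qquad X_{2,i+1}=\mu\,(X_{2,i}+\theta Y_{r,i}),\quad1\le i<m .
\]
This rule is strictly causal and linear. Under the source power constraint, the relay power is bounded by a finite function of $m,\mu,\theta$ and $cP_1$. The frames form a memoryless Gaussian vector wiretap channel. Choose its input with $X_{1,1}=X_{1,m}=0$ and with the other entries i.i.d. $\mathcal N(0,P_1)$. Then the rate $\frac1m[I(X_1^m;Y_1^m)-I(X_1^m;Y_2^m)]$ is achievable.

For $j=1,2$ and $i<m$, let $D_{j,i}=Y_{j,i}-Y_{j,i+1}/\mu$. The vector $(Y_{j,1},D_{j,1},\dots,D_{j,m-1})$ is an invertible linear function of $Y_j^m$, and $Y_{j,1}=Z_{j,1}$. The recursion gives $X_{2,i}-X_{2,i+1}/\mu=-\theta Y_{r,i}$. Hence, in mean square as $\mu\to\infty$,
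\begin{align*}
D_{1,i}&\to(1-\theta\sqrt{bc})X_{1,i}-\theta\sqrt b\,Z_{r,i}+Z_{1,i},\\
D_{2,i}&\to(\sqrt a-\theta\sqrt c)X_{1,i}-\theta Z_{r,i}+Z_{2,i}.
\end{align*}
All variables are jointly Gaussian. For each $j$, the limiting vector has a nonsingular covariance given $X_1^m$, because $b,\theta>0$. The mutual informations therefore converge to those of the limiting vectors.

In the limit, $(Y_{j,1},D_{j,1})$ is independent of the input and of the other coordinates. Those coordinates are $m-2$ independent uses of a scalar Gaussian channel. Thus the rate tends to $\frac{m-2}mR(\theta)$. It remains to choose $m$ large, and then $\mu$ large.
\end{IEEEproof}

\subsection{Choice of the parameters}
Let $\kappa=\sqrt s/2+\sqrt{1+s/4}$. Then $\ln\kappa=\arsinh(\sqrt s/2)$ and $\kappa^2-\kappa\sqrt s=1$. Take
\[
a=b=\epsilon,\qquad P_1=\kappa^4/\epsilon^2,\qquad c=s/P_1,\qquad\theta=\kappa/\sqrt\epsilon .
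\]
The two SNRs in $R(\theta)$ become
\[
\frac{\kappa^4(1-\epsilon\sqrt s/\kappa)^2}{\epsilon^2(1+\kappa^2)}\qquad\text{and}\qquad\frac{(\kappa^2-\kappa\sqrt s)^2}{\epsilon+\kappa^2}=\frac1{\epsilon+\kappa^2}.
\]
Therefore, as $\epsilon\to0$,
\[
R(\theta)=\ln\frac1\epsilon+\ln\frac{\kappa^3}{1+\kappa^2}+o(1).
\]
For each $\epsilon$, Lemma \ref{le:rec} gives a finite $P_2$ with $C_s\ge R(\theta)-\epsilon$. Lemma \ref{le:deaf} with $\alpha=\kappa^2$ applies at that same $P_2$, and gives
\[
\CHI\le\ln\frac1\epsilon+\ln\frac{\kappa^2}{1+\kappa^2}+o(1).
\]
Subtracting and letting $\epsilon\to0$ proves $\Delta(s)\ge\ln\kappa$. Finally, $\kappa>\sqrt s$ implies $\kappa^2=1+\kappa\sqrt s>1+s$, which is the strict inequality in the theorem.

\end{document}
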